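# BREAK-EVEN OBSERVATIONS IN DIRICHLET BANDITS WITH MORE THAN TWO ARMS

Claude

*Autonomous unpublished manuscript*

At each of $n\ge3$ stages, one of $k$ independent arms with Dirichlet process priors is observed, and the observation at stage $t$ receives weight $a_t>0$. Chattopadhyay proved that, for two arms and nonincreasing weights, a single "break-even observation" decides whether to stay with the arm just observed. We determine how far this extends when the weights are log-concave. A break-even value of the first observation exists for all priors if and only if $a_2\ge a_3$ when $k=2$, and if and only if $a_2\ge a_3+\cdots+a_n$ when $k\ge3$. If $k\ge3$ and nonincreasing log-concave weights violate the last inequality, then the advantage of staying, as a function of the observation on $[0,1]$, can be a positive multiple of any prescribed $C^2$ function. In particular, with three arms and four equal weights, every closed subset of $[0,1]$ occurs as the set of observations in $[0,1]$ after which staying is optimal.

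*AMS subject classifications.* Primary 62L05; secondary 62C10.

*Key words and phrases.* Multi-armed bandits, Dirichlet process prior, break-even observation, regular discounting.

**1. Introduction.** An experimenter has $k\ge2$ independent sources of observations, called arms, and samples one of them at each of $n\ge3$ stages. Each choice may depend on everything seen so far. The aim is to maximize $E\sum_{t=1}^n a_tZ_t$, where $Z_t$ is the observation at stage $t$ and $A_n=(a_1,\dots,a_n)$ is a sequence of positive discount factors. An arm is *optimal* at a history if some optimal continuation selects it there.

Given a random distribution $P_i$, the observations on arm $i$ are i.i.d. with law $P_i$. The $P_i$ are independent Dirichlet processes [Ferguson (1973)] with parameters $\alpha_i=M_iF_i$, where $M_i>0$ and $F_i$ is a distribution with finite mean $\mu_i$. Thus the next observation on arm $i$ has law $F_i$, and observing $z$ changes $\alpha_i$ to $\alpha_i+\delta_z$.

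Write $A_n^j=(a_{j+1},\dots,a_n)$, $\gamma_t=a_t+\cdots+a_n$, $\gamma_{n+1}=0$ and $r_t=\gamma_{t+1}/a_t$.

DEFINITION 1. The sequence $A_n$ is *strictly regular* if $\gamma_{t+1}^2>\gamma_t\gamma_{t+2}$ for $1\le t<n$, or equivalently if $r_1>r_2>\cdots>r_n=0$. It is *log-concave* if $a_t^2\ge a_{t-1}a_{t+1}$ for $1<t<n$.

The first condition is the strict form of the regularity condition of Berry and Fristedt (1979). Log-concavity implies it: in $r_t=\sum_{j\ge1}a_{t+j}/a_t$ each term is nonincreasing in $t$, and one positive term disappears at each step. So uniform and truncated geometric sequences are strictly regular.

Suppose arm 1 is selected first and yields $x$. For $k=2$ and nonincreasing $A_n$, Chattopadhyay (1994) showed that the advantage of selecting arm 1 again is a continuous nondecreasing function of $x$. He deduced that there is a break-even observation $c$, above which one stays and below which one switches. He also obtained a break-even observation $b$, at which the advantage passes its initial value. We ask whether these conclusions survive with more arms or with other discount sequences.

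They survive for every $k$ if $a_2\ge a_3+\cdots+a_n$ (Theorem 2.1). Our main result, Theorem 2.2, shows that this elementary condition is the exact limit among nonincreasing strictly regular sequences. When it fails, three arms suffice to give the advantage any prescribed smooth shape on an interval. The first observation falls in that interval with probability as close to 1 as desired, and arm 1 can be made the uniquely optimal first selection. One may then be required to stay after a small observation and switch after a large one, or the decision may alternate infinitely often as $x$ increases. Theorem 2.3 shows that two arms already defeat the rule when $a_2<a_3$. Together these results settle the existence of $c$ for all log-concave sequences and all $k$ (Theorem 2.4).

Break-even observations for Dirichlet bandits go back to Clayton and Berry (1985), who treated one unknown arm against a known one. The two-armed theorem has analogues for conjugate exponential families [Yu (2011b)] and for beta-Stacy priors [Peluso, Mira and Muliere (2017)]. Yu (2011a) proved that the *value* of a Dirichlet bandit is monotone in $F_i$ and in $M_i$, and noted that this holds for any number of arms and any discount sequence. Our results show that the optimal *selection* behaves quite differently. They also contrast with infinite-horizon geometric discounting, where the index theorem of Gittins and Jones (1974) reduces all competing arms to a single number. For the truncated sequence $(1,q,\dots,q^{n-1})$ with $q\le1$, Theorem 2.2 applies as soon as $q+\cdots+q^{n-2}>1$.

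**2. Break-even observations.** We use the notation of Berry (1972) and Chattopadhyay (1994). Let $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_k)$. Let $W^i(\boldsymbol\alpha;A_n)$ be the largest expected payoff among strategies beginning with arm $i$, and put $W=\max_iW^i$. Then

$$W^i(\boldsymbol\alpha;A_n)=a_1\mu_i+\int W(\alpha_1,\dots,\alpha_i+\delta_z,\dots,\alpha_k;A_n^1)\,dF_i(z).\tag{2.1}$$

Every future observation on arm $i$ has marginal law $F_i$, so

$$\gamma_1\max_i\mu_i\le W(\boldsymbol\alpha;A_n)\le\gamma_1\sum_i\int z^+\,dF_i(z).\tag{2.2}$$

Define

$$\Delta=W^1-\max_{j\ne1}W^j,\qquad D(x)=\Delta(\alpha_1+\delta_x,\alpha_2,\dots,\alpha_k;A_n^1).$$

Staying with arm 1 after observing $x$ is optimal exactly when $D(x)\ge0$. A *break-even observation* $c$ is a number such that $D(x)\ge0$ for $x\ge c$ and $D(x)\le0$ for $x\le c$. A break-even observation $b$ is defined in the same way, with $\Delta(\boldsymbol\alpha;A_n)$ in place of $0$.

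The first proposition bounds the effect of moving an atom. It holds for every $n\ge1$.

PROPOSITION 2.1. *Let $h>0$, $x<x'$ and $d=h(x'-x)/(M_1+h)$. If the parameter of arm 1 is changed from $\alpha_1+h\delta_x$ to $\alpha_1+h\delta_{x'}$, then $W^1$ increases by an amount in $[a_1d,\gamma_1d]$. Each $W^j$ with $j\ne1$ increases by an amount in $[0,\gamma_2d]$.*

PROOF (By induction). The mean of arm 1 increases by $d$, which settles $n=1$. For $n>1$ and $j\ne1$, apply the induction hypothesis inside (2.1). For $W^1$, the first term of (2.1) increases by $a_1d$. Split the integral according to whether the observation is drawn from $F_1$ or repeats the moved atom. By the induction hypothesis, its increase is nonnegative and at most

$$\gamma_2(x'-x)\left[\frac{M_1}{M_1+h}\,\frac{h}{M_1+h+1}+\frac{h}{M_1+h}\,\frac{h+1}{M_1+h+1}\right]=\gamma_2d.\qquad\square$$

THEOREM 2.1. *If $a_2\ge a_3+\cdots+a_n$, then for every $k\ge2$ and every $\boldsymbol\alpha$ the function $D$ is continuous and nondecreasing, and both $b$ and $c$ exist.*

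PROOF. Write $W^i(x)=W^i(\alpha_1+\delta_x,\alpha_2,\dots,\alpha_k;A_n^1)$. By Proposition 2.1, $D$ is Lipschitz and

$$D(x')-D(x)\ge\frac{(a_2-\gamma_3)(x'-x)}{M_1+1}\ge0,\qquad x<x'.$$

For $x\ge0$ we have $W^1(x)\ge\gamma_2(M_1\mu_1+x)/(M_1+1)$, while $W^j(x)\le W^j(0)+\gamma_3x/(M_1+1)$ for $j\ne1$. Hence $D(x)\to\infty$ as $x\to\infty$. For $x\le0$ we have $W^1(x)\le W^1(0)+a_2x/(M_1+1)$ and $W^2(x)\ge\gamma_2\mu_2$. Hence $D(x)\to-\infty$ as $x\to-\infty$. So $D$ takes every real value. □

The next theorem describes what can happen when the inequality fails.

THEOREM 2.2. *Let $k\ge3$, and let $A_n$ be nonincreasing and strictly regular with $a_2<a_3+\cdots+a_n$. Let $\varphi\in C^2[0,1]$ and $0<\eta<1$. There are parameters $\alpha_1,\dots,\alpha_k$ with bounded supports and a constant $\kappa>0$ such that the restriction of $F_1$ to $[0,1]$ is uniform with mass at least $1-\eta$, and*

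$$D(x)=\kappa\varphi(x),\qquad0\le x\le1.$$

*The parameters can be chosen so that $\Delta(\boldsymbol\alpha;A_n)>0$. They can also be chosen so that $\Delta(\boldsymbol\alpha;A_n)=0$.*

The proof is in the Appendix. Its idea is that leaving an arm now can lead to using it more later. In the construction, selecting arm 1 at stage 2 is typically followed by arm 3 to the end, so arm 1 receives weight $a_2$. Selecting arm 2 is followed, if the result is poor, by arm 1 to the end, so arm 1 receives weight $\gamma_3$. Since $\gamma_3>a_2$, the chance of a poor result can be adjusted until the two selections are almost equally sensitive to $x$. The fine structure of $F_2$ then determines the shape of $D$.

COROLLARY 2.1. *Let $k$ and $A_n$ be as in Theorem 2.2.*

(i) *Let $O_+$ and $O_-$ be disjoint relatively open subsets of $[0,1]$. There is a Dirichlet bandit in which arm 1 is uniquely optimal initially and, within $[0,1]$, $D>0$ exactly on $O_+$ and $D<0$ exactly on $O_-$. In particular, $\{x\in[0,1]:D(x)\ge0\}$ can be any closed set.*

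(ii) *There is a Dirichlet bandit in which arm 1 is optimal initially and neither $b$ nor $c$ exists.*

PROOF. Every open set is the set of positivity of a smooth nonnegative function. For (i), let $\varphi$ be the difference of two such functions. For (ii), take $\varphi(x)=\frac12-x$ and $\Delta(\boldsymbol\alpha;A_n)=0$. □

We turn to the assumption that the discount sequence is nonincreasing.

THEOREM 2.3. *Let $A_n$ be any positive sequence with $a_2<a_3$, and let $k\ge2$. There is a Dirichlet bandit with finite supports for which $c$ does not exist.*

PROOF. Arms paying a sufficiently negative constant are never selected and do not affect $\Delta$ or $D$. So we may take $k=2$. Let

$$\alpha=\delta_0+\varepsilon(\delta_1+\delta_{-1+\zeta}),\qquad\alpha_1=\alpha,\qquad\alpha_2=\alpha+\delta_0,$$

with $0<\zeta<1$. We first show that, for a suitable $\zeta$ and all small $\varepsilon$,

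$$\Delta(\alpha+2\delta_0,\alpha+\delta_0;A_n^2)<0.\tag{2.3}$$

Suppose only zeros have been seen, and an arm with mass $N$ at zero is selected at stage $t$. Its mean is $\varepsilon\zeta/(N+2\varepsilon)$. By (2.2), the remaining value is $\gamma_{t+1}/(N+1)+O(\varepsilon)$ if it yields $1$, and $O(\varepsilon)$ if it yields $-1+\zeta$. Backward induction therefore shows that $W^i/\varepsilon$ converges to the best total reward of a fixed sequence of selections beginning with $i$. Here a selection earns

$$\frac{\zeta a_t}{N}+\frac{\gamma_{t+1}}{N(N+1)}$$

and raises that arm's $N$ by one. In (2.3) the arms start at stage 3 with $N=3$ and $N=2$, respectively.

If $n=3$, arm 2 is strictly better because $\zeta>0$. If $n\ge4$, first put $\zeta=0$ and consider a sequence beginning with arm 1. The last stage earns nothing, so we may assume that arm 2 appears. Exchanging its first appearance, at stage $t+1$, with the preceding selection gains $a_{t+1}[1/6-1/(N(N+1))]>0$, since $N\ge3$. Thus beginning with arm 2 is strictly better, and this persists for small $\zeta>0$. This proves (2.3).

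We now use identity (2.7) of Chattopadhyay (1994), which goes back to Berry (1972) and whose derivation does not use monotonicity of $A_n$. With $\Delta^+=\max(\Delta,0)$ and $\Delta^-=\min(\Delta,0)$, it reads

$$D(x)=\frac{(a_2-a_3)x}{2+2\varepsilon}+E\Delta^+(\alpha+\delta_x+\delta_X,\alpha+\delta_0;A_n^2)+E\Delta^-(\alpha+\delta_x,\alpha+\delta_0+\delta_Y;A_n^2),$$

where $X$ and $Y$ are the next observations on the two arms. For small $|x|$, the terms with $X\in\{0,x\}$ or $Y=0$ vanish by (2.3), symmetry and continuity. The remaining terms have total weight at most $2\varepsilon$, and each is Lipschitz in $x$ with constant $\gamma_3$ by Proposition 2.1. Also $D(0)=0$ by symmetry. Hence, for small $|x|$,

$$\left|D(x)-\frac{(a_2-a_3)x}{2+2\varepsilon}\right|\le2\varepsilon\gamma_3|x|.$$

Taking $\varepsilon$ small and then $x>0$ small gives $D(-x)>0>D(x)$. □

Adding small masses at $\pm x$ to $\alpha_1$ preserves these strict inequalities, so both observations can be given positive probability.

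THEOREM 2.4. *Let $A_n$ be positive and log-concave. The break-even observation $c$ exists for every choice of Dirichlet priors if and only if*

$$a_2\ge a_3\quad\text{when }k=2,\qquad\qquad a_2\ge a_3+\cdots+a_n\quad\text{when }k\ge3.$$

PROOF. If $a_2<a_3$, apply Theorem 2.3. Otherwise, since $D$ does not depend on $a_1$, we may put $a_1=a_2$. The sequence is then nonincreasing and log-concave, hence strictly regular. For $k=2$, Theorem 2.2 of Chattopadhyay (1994) states that $c$ exists for every nonincreasing sequence. For $k\ge3$, apply Theorem 2.1 and Corollary 2.1. □

For uniform discounting and $k\ge3$, then, $c$ always exists when $n=3$ and can fail to exist for every $n\ge4$. The priors in the Appendix have rare extreme values, and $\kappa$ is small. The following example shows that a reversal also occurs with moderate numbers.

EXAMPLE 2.1. Let $A_4=(1,1,1,1)$ and

$$\alpha_1=\tfrac14\delta_{45},\qquad F_2=0.9\,\delta_{-5}+0.1\,\delta_{55},\qquad F_3=\tfrac12\delta_{-2}+\tfrac12\delta_{10}.$$

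First take the limiting case $M_2=M_3=0$, in which arms 2 and 3 repeat their first observations. Let $|x|\le1$. Under $\alpha_1+\delta_x$, arm 1 has mean $m=9+4x/5$ and yields $45$ with probability $1/5$. Its mean becomes $m_+=25+4x/9$ after a $45$, and $m_0=5+8x/9$ after another $x$. Table 1 gives the values of the three selections at stage 3.

TABLE 1
*Values of $W^i$ at stage 3; an asterisk marks the largest in each row*

| Arm and result at stage 2 | $W^1$ | $W^2$ | $W^3$ |
|---|---|---|---|
| 1, $45$ | $2m_+\ ^*$ | $6.5+0.9m_+$ | $4+m_+$ |
| 1, $x$ | $2m_0+\frac8{117}(7-12x)^+$ | $6.5+0.9m_0$ | $9+m_0/2\ ^*$ |
| 2, $55$ | $m+55$ | $110\ ^*$ | $59$ |
| 2, $-5$ | $2m\ ^*$ | $m-5$ | $9+m/2$ |
| 3, $10$ | $m+m_+/5+8\ ^*$ | $15.5$ | $20$ |
| 3, $-2$ | $2m\ ^*$ | $6.5+0.9m$ | $m-2$ |

By (2.1), the values at stage 2 are

$$W^1=28.2+\tfrac43x,\qquad W^2=28.2+\tfrac{36}{25}x,\qquad W^3=24+\tfrac{56}{45}x.$$

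So $D(x)=-8x/75$ on $[-1,1]$: one stays after $-1$ and switches after $+1$. Both decisions persist if $M_2$ and $M_3$ are small and positive and $\alpha_1$ is given small masses at $\pm1$. Indeed, these changes have an arbitrarily small effect, in total variation, on the law of the bounded future observations.

Strict regularity is used throughout the construction below. We make no claim that $a_2\ge\gamma_3$ is necessary for sequences lacking it.

## APPENDIX

**Proof of Theorem 2.2.** As in the proof of Theorem 2.3, we may take $k=3$. The hypotheses force $n\ge4$. We first solve a deterministic scheduling problem, and then show that it governs a family of Dirichlet bandits. Finally we compute $D$ exactly for that family.

**A scheduling problem.** For $\lambda>0$ and $N>0$, put

$$f(N,t)=\frac{\gamma_{t+1}}{N(N+1)}-\frac{\lambda a_t}{N}=\frac{\gamma_t}{N}-\frac{\gamma_{t+1}}{N+1}-\frac{(1+\lambda)a_t}{N},$$

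$$\Phi(N,s)=\sum_{j=0}^{n-s}f(N+j,s+j)=\frac{\gamma_s}{N}-(1+\lambda)\sum_{j=0}^{n-s}\frac{a_{s+j}}{N+j},\tag{A.1}$$

and $\Phi(N,n+1)=0$. Fix $\lambda$ such that

$$r_4/2<\lambda<r_3/2,\qquad\Phi(1,s)\ne\Phi(2,s)\quad(4\le s\le n).\tag{A.2}$$

By (A.1), the second requirement excludes only finitely many values. For $\rho\ge0$, define

$$u=\frac{\Phi(2+\rho,3)-\Phi(2,3)}{\gamma_3},\qquad y_0=\frac{f(1+\rho,3)}{a_3}.$$

In the scheduling problem, arms 1 and 3 each carry an integer *count*, which increases by one whenever the arm is used. At stage $t$ and count $N$, arm 1 pays $f(N+\rho,t)$ and arm 3 pays $f(N,t)+ua_t$. A *state* is the pair of counts of arms 1 and 3, and a *schedule* is a sequence of selections for the remaining stages. Only counts between $1$ and $n+2$ will occur.

LEMMA A.1. *For all sufficiently small $\rho>0$, the following hold.*

(a) *At each stage $s\ge4$, each of the states $(1,2),(2,2),(3,2),(2,3)$ has a unique optimal schedule.*

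(b) *At stage 3, the optimal schedules from $(2,2)$ are exactly the two constant ones. The only optimal schedule from $(1,2)$ uses arm 1 throughout.*

(c) *At stage 2, every optimal schedule from $(1,2)$ begins with arm 1.*

(d) *We have $y_0>0$ and $f(2,3)+ua_3<a_3y_0$. All rewards at stages $t\ge4$ are negative.*

PROOF. First let $\rho=0$, so that $u=0$. We have

$$f(N+1,t)-f(N,t)=\frac{a_t}{N(N+1)}\left(\lambda-\frac{2r_t}{N+2}\right).\tag{A.3}$$

Part (d) follows from (A.2), (A.3) and $f(N,t)=a_t[r_t/(N+1)-\lambda]/N$.

By (A.3), $f(N,t)$ is strictly increasing in $N\ge2$ when $t\ge4$. So from stage 4 on, if both counts are at least 2, the optimal schedules are those that keep to one arm of largest count. It follows that from $(2,2)$ at any stage $s\ge3$ the optimal schedules are the two constant ones, each worth $\Phi(2,s)$.

Now start from $(1,2)$ at a stage $s\ge2$. The best schedules beginning with arm 1 are $1,1,\dots,1$ and $1,3,\dots,3$, each worth $\Phi(1,s)$. The schedule $3,\dots,3$ is worth $\Phi(2,s)$. We claim that every other schedule beginning with arm 3 is worth less than $\max\{\Phi(1,s),\Phi(2,s)\}$.

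Suppose such a schedule first uses arm 1 at stage $t>s$, when arm 3 has count $N=2+t-s\ge3$. By the preceding observations we may assume that it uses arm 3 after stage $t$. If $f(1,t)<f(N,t)$, it is worse than $3,\dots,3$, since $\Phi(N,t+1)\le\Phi(N+1,t+1)$. Otherwise, consider

$$g(K,j)=f(1,j)-f(K,j)=a_j\,\frac{K-1}{K}\left[\frac{r_j(K+2)}{2(K+1)}-\lambda\right].$$

The bracket is nonnegative at $(K,j)=(N,t)$. Since $a_j$ is nonincreasing and $r_j$ is strictly decreasing, $g(K,j)>g(K,j+1)$ for $2\le K\le N$ and $j<t$. So moving the use of arm 1 one stage earlier strictly increases the total. Repeating this leads to $1,3,\dots,3$, and the claim follows.

To compare $\Phi(1,s)$ with $\Phi(2,s)$, let $J$ be a nonnegative integer variable with $P(J\ge j)=a_{s+j}/a_s$, where $a_t=0$ for $t>n$. Then $EJ=r_s$, and Jensen's inequality gives

$$\sum_{j\ge0}\frac{a_{s+j}}{(j+1)(j+2)}=a_sE\left[1-\frac1{J+2}\right]\le a_s\frac{r_s+1}{r_s+2}=\frac{\gamma_s}{r_s+2}.$$

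Therefore

$$\Phi(1,s)-\Phi(2,s)\ge\frac{\gamma_s(r_s-2\lambda)}{2(r_s+2)}>0,\qquad s=2,3.$$

Together with (A.2), this identifies all optimal schedules in (a)–(c) when $\rho=0$. The only ties are between the two constant continuations from state $(2,2)$.

There are finitely many schedules, and their values are continuous in $\rho$. So for small $\rho>0$, part (d) persists and every optimal schedule is also optimal at $\rho=0$. It remains to examine the ties. By (A.1),

$$\frac{\Phi(2+\rho,s)-\Phi(2,s)}{\gamma_s}=\frac1{2+\rho}-\frac12+(1+\lambda)E\left[\frac{\rho}{(2+J_s)(2+\rho+J_s)}\right],$$

where $P(J_s\ge j)=\gamma_{s+j}/\gamma_s$. By strict regularity, $J_s$ decreases strictly in the stochastic order as $s$ increases. The displayed quantity thus equals $u$ for $s=3$ and exceeds $u$ for $s\ge4$. So the tie at $(2,2)$ remains at stage 3 and is broken in favor of arm 1 at every later stage. □

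**The priors.** Put

$$\pi=\frac{\gamma_3-a_2}{\gamma_3-a_3/2}\in(0,1),\qquad\text{so that}\qquad a_2-(1-\pi)\gamma_3=\frac{\pi a_3}{2}.\tag{A.4}$$

The hypothesis $a_2<\gamma_3$ is what makes $\pi$ positive. For $L>0$, define $w_0$ by

$$\gamma_2(w_0+\pi y_0)-(1-\pi)a_2L+(1-\pi)\Phi(1+\rho,3)=\Phi(1+\rho,2).\tag{A.5}$$

Thus $w_0-(1-\pi)a_2L/\gamma_2$ is bounded, uniformly in $L$ and small $\rho$.

Let $U[\cdot,\cdot]$ denote a uniform distribution. For small $\varepsilon>0$, let

$$\begin{aligned}
\xi&=\varepsilon\,\delta_{-(1+\lambda)/\varepsilon}+\varepsilon^2\delta_{1/\varepsilon^2},\\
\alpha_1&=\rho\big\{(1-\varepsilon)U[0,\varepsilon]+\varepsilon U[\varepsilon,2\varepsilon]\big\}+\xi,\\
\alpha_2&=\varepsilon\big\{(1-\pi)\delta_{-L}+\pi\nu\big\}+\varepsilon^3\delta_{w/\varepsilon^2},\\
\alpha_3&=2\delta_v+\xi.
\end{aligned}$$

Here $\nu$ is a distribution with mean $y$. Both $\nu$ and $\theta=(v,y,w)$ will depend on $\varepsilon$. For now we assume only that, as $\varepsilon\to0$,

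$$\theta\to\theta_0=(u,y_0,w_0),\qquad\sup\{|z-y_0|:z\in\operatorname{supp}\nu\}\to0.\tag{A.6}$$

Limits in $\varepsilon$ are taken with $\rho$ fixed. They are uniform over the possible observed values and over $L$ in compact subintervals of $[L_0,\infty)$, where $L_0$ is chosen in Lemma A.2. We assume the same uniformity in (A.6).

Each observation has a *type*. On arms 1 and 3, the two atoms of $\xi$ are a *loss* and a *prize*, and the other values are *ordinary*. On arm 2, the value $-L$ is *low*, values from $\nu$ are *high*, and $w/\varepsilon^2$ is a *prize*.

Until the last step of the proof, all histories begin with a selection of arm 1. At a history without prizes, call arm 1 or arm 3 *live* if it has shown no loss. Call arm 2 *live* if it has been observed and all its observations were high. The count of arm 1 is its number of observations, and the count of arm 3 is its number of observations plus two.

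Extend the scheduling problem by letting arm 2 pay $a_ty_0$ at stage $t$. Let $V^i$ be the best total of a schedule that begins with $i$ and uses only the live arms. Let $C$ bound $y_0$ and the absolute totals of all schedules, uniformly for small $\rho$. It does not depend on $L$.

LEMMA A.2. *There is $L_0$, independent of small $\rho$, such that the following hold for $L\ge L_0$.*

(a) *If exactly one arm has shown a prize, then for small $\varepsilon$ it is optimal to select that arm to the end.*

(b) *At a history without prizes at stage $t\ge3$, suppose some arm is live. Then $W^i\to V^i$ for each live arm, and $\limsup W^i\le-C-1$ for each other arm.*

(c) *At a history without prizes and with no live arm, arm 2 is optimal for small $\varepsilon$.*

PROOF. Take $L_0$ large enough that $w_0\ge1$. By (2.2), $W=O(1)$ at histories without prizes, and $W=O(\varepsilon^{-2})$ at all histories. An arm that has not shown a prize does so with probability $O(\varepsilon^2)$ when selected.

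(a) The posterior mean $m$ of the arm with a prize is positive and of exact order $\varepsilon^{-2}$. By backward induction, selecting it at stage $t$ is worth $\gamma_tm$. Selecting another arm is worth at most $\gamma_{t+1}m+O(1)$.

(c) An arm that has shown a loss and no prize has mean tending to $-\infty$. The expected continuation value after selecting it is $O(1)$. So its $W^i$ tends to $-\infty$, whereas $W=O(1)$.

(b) Use backward induction. Let arm $i\in\{1,3\}$ be live, and let $N$ be the posterior mass of its ordinary values. Thus $N$ is the count plus $\rho$ for arm 1, and the count for arm 3. The mean of the arm tends to $-\lambda/N$, plus $u$ if $i=3$. A prize has probability asymptotic to $\varepsilon^2/N$. By (a), it leads to a value asymptotic to $\gamma_{t+1}\varepsilon^{-2}/(N+1)$. A loss has probability $O(\varepsilon)$ and leads to a value $O(1)$. Otherwise the count increases by one. Substituting in (2.1) gives $W^i\to V^i$.

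If arm 2 is live, its mean tends to $y_0$. A low value has probability $O(\varepsilon)$ and a prize has probability $O(\varepsilon^3)$. Hence $W^2\to V^2$.

Arms that have shown a loss were treated in (c). If arm 2 has shown a low value, then

$$\limsup W^2\le a_t(y_0-L/n)+C.$$

If arm 2 is unobserved, a prize has probability asymptotic to $\varepsilon^2$ and leads to a mean asymptotic to $w_0\varepsilon^{-2}$. So

$$\limsup W^2\le\gamma_tw_0+a_t\{\pi y_0-(1-\pi)L\}+C.$$

By (A.5), the coefficient of $L$ on the right is $(1-\pi)\gamma_t(a_2/\gamma_2-a_t/\gamma_t)$. It is negative for $t\ge3$, because $a_t/\gamma_t=1/(1+r_t)$ is strictly increasing. Both bounds are therefore below $-C-1$ once $L_0$ is large enough. □

Define a strategy $\tau$ as follows. After a prize, keep to the arm that gave it. If there is no prize and no live arm, select arm 2. Otherwise select the live arm with the largest $V^i$, breaking ties by arm number. This strategy depends on the observations only through their types.

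Call a history at stage $t\ge3$ *settled* if exactly one arm has shown a prize, or if there is no prize and one of the following holds:

1. At most one arm is live.
2. The live arms are 1 and 3, and the optimal schedule is unique.
3. Arm 2 is live and $t\ge4$. If arms 1 and 3 are both live, the state is $(1,2)$ or $(2,2)$.

LEMMA A.3. *For small $\varepsilon$, $\tau$ is optimal from every settled history.*

PROOF. At a settled history with no prize and some live arm, the maximizer of $V^i$ is unique. In case 3 it is arm 2, by Lemma A.1(d). So Lemma A.2 shows that the selection made by $\tau$ is optimal at every settled history.

This selection always leads to another settled history. The only case requiring comment is a low observation in case 3 with arms 1 and 3 both live. It leads to case 2, by Lemma A.1(a). □

**Exact computation of $D$.** Let the first observation be $x\in[0,\varepsilon]$, and let arm 1 or arm 2 be selected at stage 2. By Lemma A.1(b), the history at stage 3 is settled except in two cases.

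- Arm 1 gave an ordinary value $x'$. Then arms 1 and 3 are live and $V^1=V^3$. Arm 2 is inferior for small $\varepsilon$.
- Arm 2 gave a high value $z$. Then all arms are live, and $V^1=V^2=\gamma_3y_0>V^3$ by Lemma A.1(d). Arm 3 is inferior for small $\varepsilon$.

In both cases, either of the two remaining selections leads to a settled history at stage 4.

In the first case, let $H_1(x+x';\theta)$ be the payoff of selecting arm 1 and then following $\tau$, minus the corresponding payoff for arm 3. In the second case, let $H_2(x,z;\theta)$ be the analogous difference between arms 1 and 2.

We also need two strategies starting at stage 2. The first selects arm 1, then arm 3 if the result is ordinary, and follows $\tau$ at all other histories. The second selects arm 2, then arm 2 again if the result is high, and follows $\tau$ at all other histories. Let $H_3(x;\theta)$ be the payoff of the first minus that of the second. By Lemma A.3, at stage 2,

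$$W^1-W^2=H_3(x;\theta)+E\big[H_1(x+X';\theta)^+;\ X'\text{ ordinary}\big]-p\int H_2(x,z;\theta)^+\,d\nu(z),\tag{A.7}$$

where $X'$ is the next observation on arm 1 and $p=\pi/(1+\varepsilon^2)$.

The functions $H_i$ are affine. To see this, note that the law of an arm's sequence of types depends only on the masses of the types. Given that sequence, the observations of each type form a Pólya sequence [Blackwell and MacQueen (1973)] whose parameter is the current measure restricted to that type. Each of them has as its expectation the mean of that normalized restriction. So the payoff of a strategy depending only on types is

$$\sum_{\text{arms, types}}(\text{expected discounted number of such observations})\times(\text{current mean of the type}).\tag{A.8}$$

The first factors do not depend on $x,x',z,\theta,L$ or $\nu$. The second factors are affine in $x,x',z,\theta,L$. They involve $\nu$ only through $y$ and, in the case of $H_1$, involve $x$ and $x'$ only through their sum.

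Formula (A.8) also gives the limits of the coefficients as $\varepsilon\to0$:

| | observed values | $v$ | $y$ | $w$ |
|---|---|---|---|---|
| $H_1$ | $\beta_1(x+x')$, with $\beta_1\to\gamma_3/(2+\rho)$ | $-\gamma_3$ | $0$ | $0$ |
| $H_2$ | $\beta_2x-\beta_3z$, with $\beta_2\to a_3/(1+\rho)$ and $\beta_3\to a_3$ | $0$ | $0$ | $0$ |
| $H_3$ | $\beta_4x$, with $\beta_4\to\{a_2-(1-\pi)\gamma_3\}/(1+\rho)$ | $\gamma_3$ | $-\pi\gamma_2$ | $-\gamma_2$ |

Indeed, with probability tending to 1, $H_1$ compares the selections $1,1,\dots,1$ with $3,3,\dots,3$, and $H_2$ compares $1,2,\dots,2$ with $2,2,\dots,2$. The function $H_3$ compares $1,3,\dots,3$ with a mixture of $2,1,\dots,1$ and $2,2,\dots,2$, with limiting probabilities $1-\pi$ and $\pi$.

For the last column, the coefficient of $w$ in a payoff is $\varepsilon^{-2}$ times the expected discounted number of prizes on arm 2. That number is asymptotic to $\gamma_2\varepsilon^2$ for the second strategy in $H_3$. It is $o(\varepsilon^2)$ for the other five strategies, since in each of them arm 2 either has already been observed or is used with probability tending to zero.

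We now choose $\nu$ and $\theta$. Put $\sigma=\beta_1\rho/\{2(1+M_1)\}$, which has a positive limit, and define

$$G(x)=\frac{\beta_4+2\sigma x-\varepsilon^2\varphi'(x/\varepsilon)}{p\beta_2},\qquad0\le x<\varepsilon.$$

By (A.4), $G\to\frac12$ uniformly. Moreover $p\beta_2G'(x)=2\sigma-\varepsilon\varphi''(x/\varepsilon)>0$ for small $\varepsilon$. So there is a random variable $S$ on $[0,\varepsilon]$, with atoms at the endpoints, whose distribution function equals $G$ on $[0,\varepsilon)$. Its law does not depend on $\theta$ or $L$. Let $\nu$ be the law of

$$y+(\beta_2/\beta_3)(S-ES).$$

Let $\theta=(v,y,w)$ solve the linear system

$$H_1(2\varepsilon;\theta)=0,\qquad H_2(ES,y;\theta)=0,\qquad H_3(0;\theta)=\varepsilon^3\varphi(0).\tag{A.9}$$

The matrix of this system tends to a lower triangular matrix with diagonal $(-\gamma_3,-a_3,-\gamma_2)$. So the solution exists and is unique for small $\varepsilon$.

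At $\theta=\theta_0$, all three left sides tend to zero. To check this, apply Lemmas A.2 and A.3 with $\theta=\theta_0$ and $\nu=\delta_{y_0}$. The first two limits vanish because of the two ties at stage 3. The two payoffs defining $H_3$ tend to the right and left sides of (A.5), respectively. Hence the solution of (A.9) tends to $\theta_0$. So (A.6) holds, and (A.7) applies to the chosen priors.

By (A.9), $H_1(x+X';\theta)=\beta_1(x+X'-2\varepsilon)$. For $x\in[0,\varepsilon]$ and ordinary $X'$, this can be positive only if $X'$ comes from the component $U[\varepsilon,2\varepsilon]$. That event has probability $\rho\varepsilon/(1+M_1)$, and given it, $E(x+X'-2\varepsilon)^+=x^2/(2\varepsilon)$. So the second term of (A.7) equals $\sigma x^2$.

Again by (A.9), when $z$ has law $\nu$, the variable $H_2(x,z;\theta)$ is distributed as $\beta_2(x-S)$. Since $E(x-S)^+=\int_0^xG(s)\,ds$, equation (A.7) becomes

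$$W^1-W^2=\varepsilon^3\varphi(0)+\beta_4x+\sigma x^2-p\beta_2\int_0^xG(s)\,ds=\varepsilon^3\varphi(x/\varepsilon).$$

Both $W^1$ and $W^2$ tend to $\Phi(1+\rho,2)$. By the one-step calculation in Lemma A.2(b), $W^3$ tends to the best total of a schedule that begins with arm 3 from state $(1,2)$ at stage 2. This is strictly smaller, by Lemma A.1(b) and (c). Therefore, for small $\varepsilon$,

$$D(x)=\varepsilon^3\varphi(x/\varepsilon),\qquad0\le x\le\varepsilon.\tag{A.10}$$

**The initial selection.** It remains to choose $\rho$ and $L$. The same one-step calculation gives

$$\lim W^1(\boldsymbol\alpha;A_n)=f(\rho,1)+\Phi(1+\rho,2)\ge\frac{a_1(r_1-\lambda)}{\rho}-\gamma_2-C.\tag{A.11}$$

Let $L=L_0$, and consider a strategy that does not begin with arm 1. As in (2.2), its expected payoff from arms 2 and 3 has upper limit at most $\gamma_1(w_0+\pi y_0+u^++\frac12)$. This is bounded uniformly for small $\rho$.

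The event that arm 1 is first selected at stage $t\ge2$ is independent of arm 1. Given that event, the expected payoff from arm 1 is at most

$$a_t\mu_1+\gamma_{t+1}\int z^+\,dF_1(z)\ \longrightarrow\ \frac{a_t(r_t-\lambda)}{\rho}\le\frac{a_2(r_2-\lambda)}{\rho}.$$

Since $a_1(r_1-\lambda)>a_2(r_2-\lambda)>0$, we can fix $\rho$ so small that $\Delta(\boldsymbol\alpha;A_n)>0$ for $L=L_0$ and all small $\varepsilon$.

With this $\rho$, consider selecting arm 2 first, keeping it after a prize, and otherwise using arm 3 to the end. The payoff tends to

$$\gamma_1w_0+a_1\{\pi y_0-(1-\pi)L\}+\gamma_2(u-\lambda/2).$$

The coefficient of $L$ here is $(1-\pi)\gamma_1(a_2/\gamma_2-a_1/\gamma_1)>0$, whereas the limit in (A.11) does not depend on $L$. So there is $L_1>L_0$ such that $\Delta(\boldsymbol\alpha;A_n)<0$ for $L=L_1$ and all small $\varepsilon$.

Fix $\varepsilon$ so small that these two inequalities hold, that $F_1([0,\varepsilon])\ge1-\eta$, and that (A.10) holds for every $L\in[L_0,L_1]$. The solution of (A.9) is affine in $L$. Hence changing $L$ only translates the components of the priors belonging to the various types, and it does so continuously. Translating each component by at most $d$ changes each $W^i$ by at most $\gamma_1d$, because strategies correspond under the translation. Thus $\Delta(\boldsymbol\alpha;A_n)$ is continuous in $L$, and it vanishes at some $L_*\in(L_0,L_1)$.

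Take $L=L_0$ to obtain $\Delta>0$, or $L=L_*$ to obtain $\Delta=0$. Finally, multiply all observations by $1/\varepsilon$. The supports remain bounded, $F_1$ is uniform on $[0,1]$ with mass at least $1-\eta$ there, and (A.10) becomes $D(x)=\varepsilon^2\varphi(x)$ for $0\le x\le1$. □
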